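# How often is a critically loaded k-limited polling system empty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polling model with $N\ge2$ queues, $k$-limited service, Poisson arrivals and nonzero switch-over times. Service and switch-over times have finite third moments, and the server never stops cycling. We let all queues approach saturation together, at distances proportional to $\delta$. We prove that the fraction of time the system is empty is asymptotic to a constant times $\delta^\theta$, where $1<\theta<N$. At critical load, the probability of being empty after $n$ cycles is asymptotic to a constant times $n^{-\theta/2}$, so the empty state is recurrent exactly when $\theta\le2$. For two queues we give $\theta$ in closed form. For three or more queues we give explicit bounds, which show that both recurrence and transience occur. We also observe that the known interchange between service and switch-over times does not preserve $\theta$.

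## 1 Introduction

This note asks how often a heavily loaded $k$-limited polling system contains no customers. In such a system a single server visits the queues in turn, and leaves queue $i$ after $k_i$ services or as soon as it is empty. The model is used for communication networks, production lines and signalized intersections [2]. The probability of an empty system determines the mean length of a busy period, and hence how often a device could be put to sleep.

Boon and Winands obtained heavy-traffic (HT) limits for two queues, first without switch-over times [3] and then with them [4]. In their regime one queue saturates and the other stays stable, and the two become independent. In [4] the empty system is set aside as negligible, and simultaneous saturation is left out. The latter arises when the service limits are proportional to the arrival rates, as in every symmetric system. We ask how negligible the empty system is in that case.

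Two answers suggest themselves at distance $\delta$ from saturation. Without switch-over times, the empty probability is of order $\delta$. For $N$ independent queues, it would be of order $\delta^N$. A diffusion limit alone cannot decide the matter, because it does not resolve a single lattice point.

We prove that the answer is a constant times $\delta^\theta$, with $\theta$ strictly between $1$ and $N$ (Theorems 2 and 3). The same exponent gives a local limit theorem and a recurrence criterion at critical load (Theorem 1). These results assume Poisson arrivals and finite third moments. For two queues we also find the order of the empty probability at all stable loads with arrival rates bounded away from zero, which includes the regime of [4] (Theorem 4). As a by-product, we find that more variable service and switch-over times can make the system empty more often, by an unbounded factor.

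The closest earlier work concerns driftless reflected processes in the plane. Varadhan and Williams [16] introduced the angle parameter of Brownian motion in a wedge, and Williams [17] found its invariant measure. Our formula for $N=2$ rests on that result. Kwon and Williams [12] treated smooth cones. For random walks in a quadrant, the same parameter governs passage times [1]. Da Costa, Menshikov and Wade [6] determine their tails up to factors $n^{\pm\varepsilon}$ for a wide class of walks, and note that dimension three is only partly understood. For orthogonal reflection, Peigné and Woess [13] reduce recurrence to the exit times from cones studied by Denisov and Wachtel [7]. Popov [15] studies recurrence of critically loaded Jackson networks.

In our model the reflection is oblique and the dimension is arbitrary, and we obtain exact asymptotics both at and near critical load. The approach combines the monotonicity of Fricker and Jaïbi [8] with a Brownian coupling, a tool also used in [7]. Monotonicity makes the coupling errors summable over geometrically growing time scales.

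## 2 Model description

One server visits $Q_1,\dots,Q_N$ cyclically. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i$ and have service times $B_i$ with mean $b_i>0$. A visit to $Q_i$ ends after $k_i$ services or when $Q_i$ is empty, and is followed by a switch-over time $S_i$. The server keeps switching when the system is empty. All streams and times are independent, $B_i$ and $S_i$ have finite third moments, and $s=\sum_i\mathbb E[S_i]>0$.

A cycle in which every limit is reached has mean and variance
$$c=s+\sum_i k_ib_i,\qquad v=\sum_i\big(\mathrm{Var}[S_i]+k_i\mathrm{Var}[B_i]\big).$$
Let $\rho=\sum_i\lambda_ib_i$. As in [4], the utilization of $Q_i$ is $u_i=\rho+\lambda_is/k_i$. Put
$$\delta_i=1-u_i,\qquad \delta=\max_i\delta_i .$$
The linear map $\lambda\mapsto u$ is invertible, and all $u_i$ equal $1$ at $\lambda^*=k/c$.

Only the arrival rates vary. We fix $0<\lambda_0<\min_i\lambda_i^*$ and let $\lambda$ range over the compact set
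$$\mathcal L=\{\lambda:\ \lambda_i\ge\lambda_0,\ u_i\le1\text{ for all }i\}.$$
On this set $|\lambda-\lambda^*|\le C\delta$, and $1-\rho$ is bounded away from zero. We call $\lambda$ *stable* if all $\delta_i>0$.

Let $X(n)$ be the vector of queue lengths after $n$ cycles. This is a Markov chain. For stable $\lambda$, let $p$ be the long-run fraction of time that the system is empty.

Vector inequalities are componentwise, and $|x|=\sum_i|x_i|$. Positive constants $C$ may increase, and positive exponents $\beta$ may decrease, from line to line. Neither depends on $\lambda\in\mathcal L$. We write $f\asymp g$ for $C^{-1}g\le f\le Cg$.

## 3 Analysis

Everything up to and including Theorem 2 also holds for $N=1$.

### 3.1 Slots and skips

Divide each visit to $Q_i$ into $k_i$ *slots*. To each slot attach the vector $\xi=\zeta-e_i$, where $\zeta$ counts the arrivals during an independent copy of $B_i$. If $Q_i$ is nonempty, then $\xi$ is added to the state. Otherwise the slot is *skipped* and nothing happens. To each switch-over attach its arrival vector $\xi=\zeta$, which is always added. No argument below uses the order of the slots, or the order and number of the switch-overs.

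Each of these steps is nondecreasing in the state and in $\zeta$. Hence a larger initial state gives larger queues and fewer skips (cf. [8]). Each $\zeta$ is a nondecreasing function of independent variables, namely a duration and $N$ uniform variables fed into Poisson quantile functions. Therefore Harris's inequality applies: nonincreasing functions of the arrival vectors are nonnegatively correlated.

Define
$$R_\lambda=I-\lambda b^{\top},\qquad R_\lambda^{-1}=I+\frac{\lambda b^\top}{1-\rho},\qquad \gamma_i=\frac{k_i\delta_i}{1-\rho}.$$
A slot of $Q_i$ has $\mathbb E\xi=-R_\lambda e_i$. Let $\Xi(n)$ be the sum of all vectors $\xi$ in the first $n$ cycles, skipped or not. It is a random walk whose steps have mean and covariance
$$d=c\lambda-k=-R_\lambda\gamma,\qquad \Gamma_\lambda=c\,\mathrm{diag}(\lambda)+v\lambda\lambda^\top .$$
Let $Y_i(n)$ count the skips at $Q_i$. Then
$$X(n)=X(0)+\Xi(n)+R_\lambda Y(n)+M(n),\tag{1}$$
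where $-M(n)$ is the sum of $\xi-\mathbb E\xi$ over the skipped slots. Whether a slot is skipped is decided before its $\xi$ is seen. So $M$ is a martingale, and $\mathbb E|M(n)|^2\le C\,\mathbb E|Y(n)|$.

Finally, put $q(x)=\mathbb E_xY(1)$. This function is bounded and nonincreasing, and $q_i(x)=0$ when $x_i\ge k_i$.

**Lemma 1.**

(a) *If $\lambda$ is stable, the chain converges to a unique stationary law $\pi$. A vector $X$ with this law satisfies $\delta_i\mathbb EX_i\le C$ and $\mathbb Eq(X)=\gamma$.*

(b) *If $\delta\sqrt n\le1$, then $\mathbb E_x|Y(n)|\le C\sqrt n$ for all $x$.*

(c) *For $0<\eta\le1$, we have $\mathbb E_xe^{-\eta b\cdot X(n)}\le\exp\big(-\eta b\cdot x+Cn(\eta\delta+\eta^2)\big)$.*

*Proof.* The positive definite matrix
$$A_\lambda=\mathrm{diag}(b_i/\lambda_i)+\frac{bb^\top}{1-\rho}\quad\text{satisfies}\quad A_\lambda R_\lambda=\mathrm{diag}(b_i/\lambda_i).\tag{2}$$
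Let $V(x)=x^\top A_\lambda x$. A step from $x$ has mean $R_\lambda(q(x)-\gamma)$ and bounded second moment, and $x_iq_i(x)$ is bounded. Thus
$$\mathbb E_xV(X(1))-V(x)\le C-2\sum_i(b_i/\lambda_i)\gamma_ix_i .$$
The state $0$ is aperiodic and reachable from every state. Foster's criterion gives $\pi$ and the moment bound in (a). Taking stationary expectations in (1) gives $\mathbb Eq(X)=\gamma$.

The drift inequality also gives $\mathbb E_0V(X(n))\le Cn$. By (1), $\mathbb E_0Y(n)=R_\lambda^{-1}\mathbb E_0X(n)+n\gamma$. This proves (b) for $x=0$, and monotonicity gives it for all $x$.

For a slot of $Q_i$ we have $\mathbb E[b\cdot\xi]=-b_i(1-\rho)<0$, so $\mathbb Ee^{-\eta b\cdot\xi}\ge1$. Conditioning step by step therefore bounds the left side of (c) by $e^{-\eta b\cdot x}(\mathbb Ee^{-\eta b\cdot\Xi(1)})^n$. Since $b\cdot\Xi(1)\ge-b\cdot k$, Taylor's formula gives $\mathbb Ee^{-\eta b\cdot\Xi(1)}\le1+C(\eta\delta+\eta^2)$. ∎

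### 3.2 Brownian approximation

Write $R,\Gamma,A$ for the above matrices at $\lambda=\lambda^*$. The matrix $R$ has nonpositive off-diagonal entries and a nonnegative inverse, so the following holds ([10], [5, Theorem 7.2]). For every càdlàg path $z$ with $z(0)\ge0$, there is a unique pair $(Z,L)$ such that $Z=z+RL\ge0$, $L$ is nondecreasing from $0$, and $\int Z_i\,dL_i=0$ for all $i$. This *reflection map* $z\mapsto(Z,L)$ is Lipschitz in the supremum norm.

Let $W$ be a driftless Brownian motion with covariance $\Gamma$. Denote the reflection of $y+td+W(t)$ by $Z^{y,d}$, and put $Z^y=Z^{y,0}$. A line segment in the orthant is its own reflection, and $W$ stays close to any given linear path from $0$ with positive probability. Hence $Z^y(t)$ has full support in the orthant for $t>0$.

**Lemma 2.** *If $\delta\sqrt n\le1$, the chain started at any $x$ can be coupled with $W$ so that*
$$\mathbb P\big(|X(n)-Z^{x,d}(n)|>Cn^{1/2-\beta}\big)\le Cn^{-\beta}.$$

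*Proof.* Set $\tilde X_i(j)=0$ if a slot of $Q_i$ is skipped in cycle $j$, and $\tilde X_i(j)=X_i(j)$ otherwise. By (1), the step functions $(\tilde X,Y)$ form the reflection of
$$x+\Xi+M+(R_\lambda-R)Y+(\tilde X-X).$$
Consider the expected suprema of the last three terms on $[0,n]$. By Lemma 1(b) and Doob's inequality, the first two are $O(n^{1/4})$ and $O(1)$. The third is $O(n^{1/3})$, because $|\tilde X(j)-X(j)|$ is at most the number of arrivals in cycle $j$. By Markov's inequality and the Lipschitz property, it remains to couple $\Xi(j)-jd$ with $W$.

We use Yurinskii's coupling [14, Chapter 10]. A sum of independent centred vectors can be coupled with a centred normal vector of equal covariance so that their distance exceeds $r$ with probability at most $Ch(1+|\log h|)$. Here $h$ is $r^{-3}$ times the sum of the third absolute moments.

Apply this with $r=n^{2/5}$ to $O(n^{1/20})$ blocks of length at most $\lceil n^{19/20}\rceil$, so that $h=O(n^{-1/4})$. Interpolate the normal vectors by Brownian bridges. Outside an event of probability $O(n^{-1/5}\log n)$, the error at all block ends is $O(n^{9/20})$. By the third-moment maximal inequality, an oscillation larger than $n^{1/2-\beta}$ occurs within some block with probability $O(n^{-1/40+3\beta})$. So $\beta=1/160$ suffices.

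The Brownian motion obtained has covariance $\Gamma_\lambda$. Multiplying it by $\Gamma^{1/2}\Gamma_\lambda^{-1/2}=I+O(\delta)$ gives $W$, at an expected cost of $O(\delta\sqrt n)=O(1)$. ∎

Taking $\lambda=\lambda^*$ and rescaling shows that $Z^y(t)$ is stochastically nondecreasing in $y$. By the Markov property, $Z^0(t)$ is then stochastically nondecreasing in $t$.

**Lemma 3.** *For $t\ge2$ and every Borel function $g$ on $\mathbb R^N$ with $|g|\le1$,*
$$\big|\mathbb Eg(Z^y(t)+h)-\mathbb Eg(Z^{y'}(t))\big|\le C\big(|h|+|y-y'|\big)^{1/3}.$$

*Proof.* For $r>0$ let $\psi(z)=rz+r^2(e^{-z/r}-1)$, so that $0\le\psi'\le r$ and $\psi''=e^{-z/r}$ on $[0,\infty)$. Itô's formula for $\psi(Z_i^0)$ gives
$$\mathbb E\int_0^1e^{-Z^0_i(t)/r}dt\le Cr\,\mathbb E\big[Z^0_i(1)+|L(1)|\big]\le Cr.$$
The two monotonicity properties now yield $\mathbb P(Z_i^y(t)\le r)\le Cr$ for all $y$ and all $t\ge1$.

Let $\tau=|h|+|y-y'|$; we may assume $0<\tau\le1$. Use the last bound with $r=\tau^{1/3}$, together with Kolmogorov's inequality. Except with probability $C\tau^{1/3}$, neither $Z^y$ nor $Z^{y'}$ touches the boundary during $[t-\tau,t]$. Up to this error, the two expectations equal $\mathbb EG(Z^y(t-\tau)+h)$ and $\mathbb EG(Z^{y'}(t-\tau))$, where $G(z)=\mathbb Eg(z+W(\tau))$. The function $G$ has Lipschitz constant $C\tau^{-1/2}$, and its two arguments differ by at most $C\tau$. ∎

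### 3.3 Changing the time scale

Let $w(y)=e^{-b\cdot y}$, and let $\mathcal B$ be the space of Borel functions on the orthant with $\|g\|=\sup|g|/w<\infty$. For $a\ge1$ define
$$T_ag(y)=\mathbb Eg\big(Z^{ay}(a^2-1)\big).$$
Brownian scaling gives $T_aT_{a'}=T_{aa'}$. Since $b^\top R=(s/c)b^\top$, we have $b\cdot Z^y(t)\ge b\cdot(y+W(t))$. Hence
$$T_aw\le Cw^a,\qquad1\le a\le4.\tag{3}$$
The next lemma defines the exponent $\theta$.

**Lemma 4.** *There are a number $\theta$, a continuous function $\phi>0$ in $\mathcal B$, and a measure $\ell$ of full support, with $\phi(0)=\ell(\phi)=1$ and $\ell(w)<\infty$, such that*
$$\|a^\theta T_ag-\ell(g)\phi\|\le Ca^{-\beta}\|g\|\qquad(a\ge1,\ g\in\mathcal B).$$

*Proof.* Let $\mathcal C\subset\mathcal B$ consist of the continuous $g$ with $g/w\to0$ at infinity. By Lemma 3 and (3), $T_2$ maps the unit ball of $\mathcal B$ to an equicontinuous family dominated by $Cw^2$. Thus $T_2:\mathcal B\to\mathcal C$ is compact.

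By full support, $T_2g>0$ everywhere whenever $0\le g\in\mathcal C$ and $g\ne0$. For such $g$ of compact support we get $T_2g\ge\varepsilon g$ with $\varepsilon>0$. So the spectral radius $r$ of $T_2$ on $\mathcal C$ is positive.

By the Krein–Rutman theorem, a compact positive operator with spectral radius $r>0$ has nonzero positive right and left eigenvectors for $r$. Call them $\phi$ and $\ell$. The functional $\ell$ is a measure with $\ell(w)<\infty$. Strict positivity of $T_2$ shows that $\phi>0$ and that $\ell$ has full support. Normalize them as stated.

Let $h$ be a complex eigenfunction whose eigenvalue has modulus $r$. Then $T_2|h|\ge|T_2h|=r|h|$. Both ends have the same $\ell$-integral, so equality holds everywhere. By full support $h$ has constant argument, and so $\ell(h)\ne0$. The compact operator $T_2$ therefore has spectral radius less than $r$ on $\ker\ell\subset\mathcal C$. It follows that
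$$\|r^{-j}T_2^jg-\ell(g)\phi\|\le C2^{-\beta j}\|g\|,$$
first on $\mathcal C$ and then, after one application of $T_2$, on $\mathcal B$.

Since $T_a$ commutes with $T_2$, this estimate forces $T_a\phi=\chi(a)\phi$. The function $\chi$ is positive, multiplicative and bounded on $[1,2]$. Hence $\chi(a)=a^{-\theta}$ for some $\theta$. Writing $a=2^ja'$ with $1\le a'<2$ completes the proof. ∎

The counterpart of $T_a$ for the polling system is
$$T_{m,n}g(y)=\mathbb E_{\lfloor\sqrt n\,y\rfloor}\,g\big(X(n-m)/\sqrt m\big),\qquad 1\le m<n .$$
These operators satisfy $T_{m',n}T_{m,m'}=T_{m,n}$, and they preserve nonincreasing functions. The following estimate is the key step. It requires no continuity of $g$.

**Lemma 5.** *Let $g\in\mathcal B$ be nonnegative and nonincreasing. If $n\ge4m$ and $\delta\sqrt n\le1$, then*
$$\big\|(n/m)^{\theta/2}T_{m,n}g-\ell(g)\phi\big\|\le C\big((m/n)^\beta+m^{-\beta}+(\delta\sqrt n)^\beta\big)\|g\|.$$

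*Proof.* First let $4m\le n\le16m$, $a=\sqrt{n/m}$ and $\|g\|=1$. Extend $g$ to a nonincreasing function on $\mathbb R^N$ by $g(z)=g(z^+)$. Put $Z=Z^{ay}(a^2-1)$ and $\eta=C(m^{-\beta}+\delta\sqrt n)$. By Lemma 2, the Lipschitz property and scaling, $X(n-m)/\sqrt m$ lies within $\eta$ of $Z$ except with probability at most $\eta$. Monotonicity of $g$ gives
$$\mathbb Eg(Z+\eta\mathbf 1)-\eta\le T_{m,n}g(y)\le\mathbb Eg(Z-\eta\mathbf 1)+\eta .$$
By Lemma 3, $|T_{m,n}g-T_ag|\le C\eta^{1/3}$ uniformly in $y$. By Lemma 1(c) and (3), the same difference is at most $Cw^2$. The geometric mean of these bounds gives
$$\|T_{m,n}g-T_ag\|\le C\big(m^{-\beta}+(\delta\sqrt n)^\beta\big)\|g\|.\tag{4}$$

For general $n$, choose $m=n_0<\dots<n_J=n$ with successive ratios in $[4,16]$. Put $\hat T_a=a^\theta T_a$, $g_0=g$ and $g_j=(n_j/m)^{\theta/2}T_{m,n_j}g$. Each $g_j$ is nonnegative and nonincreasing, so (4) gives
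$$g_{j+1}=\hat T_{\sqrt{n_{j+1}/n_j}}\,g_j+h_j,\qquad\|h_j\|\le\varepsilon_j\|g_j\|,$$
where $\sum_j\varepsilon_j\le C(m^{-\beta}+(\delta\sqrt n)^\beta)\le C$. Iteration yields
$$g_j=\hat T_{\sqrt{n_j/m}}\,g+\sum_{i<j}\hat T_{\sqrt{n_j/n_{i+1}}}\,h_i .$$
By Lemma 4 the operators $\hat T_a$ are uniformly bounded. The discrete Gronwall inequality gives $\|g_j\|\le C\|g\|$. For $j=J$, the sum therefore has norm at most $C\|g\|\sum_i\varepsilon_i$, and Lemma 4 applies to the first term. ∎

We now pass from functions on the scale $\sqrt m$ to single states. For a finitely supported function $f$ on the state space, put
$$F_n(y)=n^{\theta/2}\,\mathbb E_{\lfloor\sqrt n\,y\rfloor}f(X(n)).$$
Constants may now depend on $f$.

**Lemma 6.** *There is a number $K(f)$, linear in $f$, such that, uniformly over $\lambda$ with $\delta\sqrt n\le1$,*
$$\|F_n\|\le C,\qquad\|F_n-K(f)\phi\|\le C(\delta\sqrt n)^\beta+o(1)\quad(n\to\infty).$$
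*With $K(z)=K(\mathbf 1_{\{z\}})$, we have $K(z)\ge0$ and $K(0)>0$.*

*Proof.* Every such $f$ is a linear combination of indicators of boxes $\{x\le z\}$, so let $f$ be one of them. We have $F_n=(n/m)^{\theta/2}T_{m,n}F_m$. The functions $F_1,F_2,F_3$ are bounded and have bounded support, because $Q_i$ loses at most $k_i$ customers per cycle. Lemma 5 with $m=1$ gives $\|F_n\|\le C$. A second application gives, for $n\ge4m$,
$$\|F_n-\ell(F_m)\phi\|\le C\big((m/n)^\beta+m^{-\beta}+(\delta\sqrt n)^\beta\big).\tag{5}$$

At $\lambda=\lambda^*$, integrating (5) against $\ell$ shows that $\ell(F_n)$ converges. Call its limit $K(f)$. For fixed $m$, $\ell(F_m)$ is a finite combination of transition probabilities and is continuous in $\lambda$. The condition $\delta\sqrt n\le1$ forces $\lambda\to\lambda^*$ as $n\to\infty$. Letting first $n$ and then $m$ tend to infinity in (5) proves the second estimate.

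Clearly $K(z)\ge0$. Now take $\lambda=\lambda^*$ and $g=\mathbf 1\{|y|\le1\}$, for which $\ell(g)>0$. For a fixed large $m$, Lemma 5 at $y=0$ gives
$$\liminf_n n^{\theta/2}\,\mathbb P_0\big(|X(n-m)|\le\sqrt m\big)>0.$$
From $\{|x|\le\sqrt m\}$, the system empties in $m$ cycles without arrivals, an event whose probability is bounded below. Hence $K(0)>0$. ∎

**Lemma 7.** *Let $\lambda$ be stable and let $X$ have law $\pi$. For each $J>0$ there is a constant $C_J$ such that*
$$C_J^{-1}\delta^\theta\,\mathbb P(\delta|X|\le J)\le\pi(0)\le C\delta^\theta\,\mathbb Ew(\delta X).$$

*Proof.* Stationarity gives
$$\pi(f)=n^{-\theta/2}\,\mathbb EF_n(X/\sqrt n).\tag{6}$$
For the upper bound, take $f=\mathbf 1_{\{0\}}$ and $n=\lfloor\delta^{-2}\rfloor$, and use $\|F_n\|\le C$.

For the lower bound, first let $\delta$ be small. By Lemma 6 there are fixed $\tau,r>0$ such that, with $n=\lfloor\tau^2/\delta^2\rfloor$,
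$$\mathbb P_x(X(n)=0)\ge C^{-1}\delta^\theta\quad\text{whenever }\delta|x|\le r.$$
From any state with $\delta|x|\le J$, the chain lies in $\{\delta|x|\le r\}$ after $\lfloor\delta^{-2}\rfloor$ cycles with probability at least $C_J^{-1}$. Indeed, by Lemma 2 it suffices that the rescaled free Brownian path stays close to the segment joining its starting point to $0$. That has probability bounded below, since the rescaled starting point and drift are bounded. Stationarity gives the claim.

If $\delta$ is bounded away from zero, then $\{\delta|x|\le J\}$ is bounded. A bounded number of cycles without arrivals then empties the system. ∎

### 3.4 Main results

All theorems are stated under the assumptions of Section 2. We begin at critical load.

**Theorem 1.** *Let $\lambda=\lambda^*$. For all states $x$ and $z$,*
$$\lim_{n\to\infty}n^{\theta/2}\,\mathbb P_x(X(n)=z)=K(z),\qquad K(0)>0.$$
*The empty state is recurrent if and only if $\theta\le2$.*

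*Proof.* Apply Lemma 6 at $y=x/\sqrt n$, where $\phi(y)\to1$. Recurrence is equivalent to $\sum_n\mathbb P_0(X(n)=0)=\infty$. ∎

Next we approach critical load from inside the stability region.

**Theorem 2.** *Fix $\omega$ with all $\omega_i>0$ and $\max_i\omega_i=1$, and let $u_i=1-\delta\omega_i$. There is a number $H(\omega)\in(0,\infty)$ such that*
$$\lim_{\delta\downarrow0}\frac{\pi(z)}{\delta^\theta}=K(z)H(\omega)\quad\text{for every }z,\qquad\lim_{\delta\downarrow0}\frac p{\delta^\theta}=K_*H(\omega),$$
*where $K_*\in(0,\infty)$ does not depend on $\omega$.*

*Proof.* We start with the usual interchange of limits (cf. [9]). By Lemma 1(a), the vectors $\delta X$ are tight. Also $d/\delta\to\hat d=-(c/s)R\,(k_i\omega_i)_i$. Lemma 2, with $n=\lfloor t/\delta^2\rfloor$ and $0<t\le1$, shows that every weak limit is stationary for the reflected Brownian motion with drift $\hat d$. That process has at most one stationary law [11]. Hence $\delta X$ converges in distribution to a vector $Z_\omega$.

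Fix $0<\tau\le1/4$, and put $n=\lfloor\tau^2/\delta^2\rfloor$ and $n'=\lfloor\delta^{-2}\rfloor$. For small $\delta$, stationarity and Lemma 5 give
$$\mathbb Ew(X/\sqrt n)=\mathbb E\,(T_{n,n'}w)(X/\sqrt{n'})\le C\tau^\theta .$$
Insert Lemma 6 into (6), and use this bound for the error term. With $H_\tau=\tau^{-\theta}\mathbb E\phi(Z_\omega/\tau)$, we obtain
$$\limsup_{\delta\downarrow0}\big|\delta^{-\theta}\pi(f)-K(f)H_\tau\big|\le C\tau^\beta .$$
Since $\tau$ is arbitrary, $\delta^{-\theta}\pi(f)$ has a finite limit. Taking $f=\mathbf 1_{\{0\}}$ shows that $H_\tau$ converges as $\tau\downarrow0$, say to $H(\omega)$. The limit for general $f$ is then $K(f)H(\omega)$. Lemma 7 and tightness give $H(\omega)>0$.

Let $t_0(x)$ be the expected time that the system is empty during a cycle started from $x$. The stationary mean cycle time is $c-b\cdot\gamma$, so
$$p=\frac{\sum_x\pi(x)t_0(x)}{c-b\cdot\gamma}.\tag{7}$$
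Here $t_0(x)$ is continuous in $\lambda$ and vanishes unless $x\le k$, and $t_0(0)>0$. The second limit follows with $K_*=c^{-1}\sum_xK(x)t_0(x)$, evaluated at $\lambda^*$. ∎

It remains to determine the exponent. Let $\Lambda_-$ and $\Lambda_+$ be the minimum and maximum of $x^\top A\Gamma Ax/x^\top Ax$ over nonzero $x\ge0$.

**Theorem 3.** *The exponent $\theta$ depends only on $k$, $b$, $s$ and $v$. It has the following properties.*

(a) *$\mathrm{tr}(A\Gamma)/\Lambda_+\le\theta\le\mathrm{tr}(A\Gamma)/\Lambda_-$.*

(b) *If $N=2$, then*
$$\theta=2-\frac{\vartheta_1+\vartheta_2}{\pi/2+\arctan(\kappa v)},\tag{8}$$
*where*
$$\vartheta_i=\arctan\frac{\kappa\,(v+b_ic)}{1-k_ib_i/c},\qquad\kappa=\frac{\sqrt{k_1k_2}}{c\sqrt{c^2+v(k_1+k_2)}}.$$

(c) *If $N\ge2$, then $1<\theta<N$.*

*Proof.* By Lemma 4, $\theta$ is determined by $R$ and $\Gamma$. This proves the first statement.

(a) For $\Lambda>0$ let
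$$G(t,x)=t^{-\mathrm{tr}(A\Gamma)/(2\Lambda)}\exp\Big(-\frac{x^\top Ax}{2\Lambda t}\Big).$$
By (2), $\nabla G\cdot Re_i=0$ on $\{x_i=0\}$. Moreover,
$$\tfrac12\mathrm{tr}(\Gamma\nabla^2G)-\partial_tG=\frac{G}{2\Lambda^2t^2}\big(x^\top A\Gamma Ax-\Lambda x^\top Ax\big).$$
So $G(a^2-t,Z^0(t))$, for $0\le t\le a^2-1$, is a supermartingale if $\Lambda=\Lambda_+$ and a submartingale if $\Lambda=\Lambda_-$. Put $g=G(1,\cdot)\in\mathcal B$. Then $T_ag(0)\le a^{-\mathrm{tr}(A\Gamma)/\Lambda}$ in the first case, and the reverse inequality holds in the second. By Lemma 4, $T_ag(0)\sim\ell(g)a^{-\theta}$ with $\ell(g)>0$. Let $a\to\infty$.

(b) Use the inner product $x^\top\Gamma^{-1}y$, for which $W$ is a standard Brownian motion. Note that $\kappa=\lambda_1^*\lambda_2^*/\sqrt{\det\Gamma}$. The quadrant is a wedge of angle
$$\vartheta_0=\pi/2+\arctan\big(\Gamma_{12}/\sqrt{\det\Gamma}\big)=\pi/2+\arctan(\kappa v).$$
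On the side $\{x_1=0\}$ the inward normal is $\Gamma e_1$, and $-e_2$ points towards the corner. Decompose $Re_1$ along these two vectors. Its angle with the normal, measured towards the corner, has tangent
$$\frac{\Gamma_{12}-\Gamma_{11}R_{21}/R_{11}}{\sqrt{\det\Gamma}}=\frac{\kappa(v+b_1c)}{1-k_1b_1/c}=\tan\vartheta_1 .$$
The other side is symmetric. Thus $\alpha=(\vartheta_1+\vartheta_2)/\vartheta_0$ lies in $(0,2)$.

The process $Z$ spends no time at the corner (see the proof of Lemma 3), so by Itô's formula it is the wedge process of [16]. Williams [17] proved that, for $0\le\alpha<2$, this process has an invariant measure $\nu$ with Lebesgue density $r^{-\alpha}\cos(\alpha\varphi-\vartheta_1)$ in polar coordinates. Invariance and homogeneity give $\nu(T_a\phi)=a^{\alpha-2}\nu(\phi)$. Since $T_a\phi=a^{-\theta}\phi$ and $0<\nu(\phi)<\infty$, we get $\theta=2-\alpha$.

(c) The eigenvalues of $A\Gamma$ are positive, and $\Lambda_+$ is at most the largest of them. So (a) gives $\theta>1$ for $N\ge2$. For $N=1$ it gives $\theta=1$.

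For a set $D$ of queues, form a reduced system $X^D$ by keeping the queues in $D$ and treating all other slots as switch-overs. This system has the same $c$, so it is critical at the rates $\lambda_i^*$, $i\in D$. Let $\theta_D$ be its exponent. Start all systems empty and drive them by the same arrival vectors. Induction over the steps gives $X_i(n)\le X_i^D(n)$ for $i\in D$.

Let $D$ run through $\{1,2\},\{3\},\dots,\{N\}$. Harris's inequality yields
$$\mathbb P_0(X(n)=0)\ge\prod_D\mathbb P_0(X^D(n)=0).$$
By Theorem 1 and (b), $\theta\le\theta_{\{1,2\}}+N-2<N$. ∎

## 4 Discussion

### 4.1 Interpretation

Informally, the system forgets its past in about $\delta^{-2}$ cycles, and over shorter periods it looks critical. Substituting $n=\delta^{-2}$ in Theorem 1 gives the order found in Theorem 2.

Two effects push $\theta$ below $N$. A short cycle brings few arrivals to every queue, which is the term $v\lambda\lambda^\top$ in $\Gamma_\lambda$. A skip at one queue speeds up service at all others, which is the term $-\lambda b^\top$ in $R_\lambda$.

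The resulting dependence is strong. If $x_i=0$, then $q_i(x)\ge C^{-1}$, so Lemma 1(a) gives $\mathbb P(X_i=0)\le C\delta_i$. In the setting of Theorem 2 it follows that
$$\frac{\mathbb P(X=0)}{\prod_i\mathbb P(X_i=0)}\ge C^{-1}\delta^{\theta-N}\to\infty .$$

### 4.2 Interchange of service and switch-over times

It is observed in [4] that part of the mean and variance of the switch-over times can be moved into the service times of $Q_2$ without changing the HT limit of that queue. This operation preserves $c$ and $v$.

By Theorem 3, moving variance leaves $\theta$ unchanged. Moving mean does not. It increases $b_2$, and hence $\vartheta_2$, while the other terms in (8) stay fixed. The exponent therefore strictly decreases.

### 4.3 Return times

Let $\lambda=\lambda^*$ and $\theta<2$; the latter always holds for two queues. Let $\sigma$ be the number of cycles until the chain returns to $0$. The renewal identity reads
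$$\sum_n\mathbb P_0(\sigma>n)z^n\cdot\sum_n\mathbb P_0(X(n)=0)z^n=\frac1{1-z}.$$
Theorem 1 and Karamata's Tauberian theorem for monotone sequences give
$$\mathbb P_0(\sigma>n)\sim\frac{\sin(\pi\theta/2)}{\pi K(0)}\,n^{\theta/2-1}.$$
For the present model, this replaces estimates with an $n^{\pm\varepsilon}$ loss, as in [6], by exact asymptotics.

## 5 Extensions

### 5.1 Two queues with unequal utilizations

For two queues we can drop the requirement that the $\delta_i$ be comparable.

**Theorem 4.** *Let $N=2$ and let $\theta$ be given by (8). Uniformly over stable $\lambda\in\mathcal L$,*
$$p\asymp\pi(0)\asymp\min(\delta_1,\delta_2)\,\max(\delta_1,\delta_2)^{\theta-1}.$$

In particular, $p\asymp1-u_2$ in the regime of [4], where $Q_1$ stays away from saturation.

*Proof.* For $x\le k$ we have $\pi(0)\ge\pi(x)\mathbb P_x(X(1)=0)\ge C^{-1}\pi(x)$. So (7) gives $p\asymp\pi(0)$.

Assume $\delta_2\le\delta_1=\delta$; the other case is symmetric. Put $U(x)=(R_\lambda^{-1}x)_2$, so that $U(x)\asymp|x|$. Let $\Delta$ be the increment of $U$ over one cycle. By (1), $\mathbb E_x\Delta=q_2(x)-\gamma_2$. Also $\Delta\ge-C$ and $\mathbb E_x\Delta^2\le C$, and arrivals during switch-overs ensure $\mathbb P_x(\Delta\ge1)\ge C^{-1}$. Therefore
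$$\mathbb E_x\big[e^{-\eta\Delta}-1+\eta\Delta\big]\asymp\eta^2,\qquad0<\eta\le1 .$$
Stationarity of $e^{-\eta U(X)}$ now gives
$$\mathbb E\big[q_2(X)e^{-\eta U(X)}\big]\asymp(\gamma_2+\eta)\,\mathbb Ee^{-\eta U(X)}.\tag{9}$$
By Lemma 1(a), the left side is at most $\gamma_2$.

For a lower bound, apply Harris's inequality to $X(n)$ started at $0$, with its first coordinate truncated. Letting $n\to\infty$ and removing the truncation gives $\mathbb E[X_1q_2(X)]\le\gamma_2\mathbb EX_1\le C\gamma_2/\delta$. Since $q_2(x)=0$ for $x_2\ge k_2$, it follows that $\mathbb E[U(X)q_2(X)]\le C\gamma_2/\delta$. By Jensen's inequality, the left side of (9) is at least $\gamma_2e^{-C\eta/\delta}$.

As $\gamma_2\asymp\delta_2\le\delta$, we conclude that, for each fixed $t\in(0,1]$,
$$\mathbb Ee^{-t\delta U(X)}\asymp\delta_2/\delta .$$
Taking $t$ small gives $\mathbb Ew(\delta X)\le C\delta_2/\delta$. For a large fixed $J$,
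$$\mathbb P(\delta U(X)\le J)\ge\mathbb Ee^{-\delta U(X)}-e^{-J/2}\,\mathbb Ee^{-\delta U(X)/2}\ge C^{-1}\delta_2/\delta .$$
Lemma 7 yields $\pi(0)\asymp\delta^{\theta-1}\delta_2$. ∎

### 5.2 Polling tables

The order of the slots played no role. All four theorems therefore hold when the server follows a fixed periodic table, with $k_i$ the sum of the service limits of $Q_i$ over one period. The quantities $s$ and $v$ then include all switch-overs in that period.

## 6 Numerical results

The values below are evaluations of Theorem 3.

**Example 1.** Take $k_1=2$, $k_2=3$, $b_1=b_2=2$ and two switch-overs of mean $2$, as in Example 1 of [4]. Both queues are critical at $\lambda^*=(2/14,3/14)$.

| Service and switch-over times | $b_2$ | $s$ | $v$ | $\theta$ |
|---|---|---|---|---|
| All constant | 2 | 4 | 0 | 1.36 |
| Exponential services, constant switch-overs | 2 | 4 | 20 | 1.26 |
| All exponential | 2 | 4 | 28 | 1.24 |
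| Previous row, half of the switch-over mean and variance moved to $B_2$ | 8/3 | 2 | 28 | 1.12 |

The first three systems have identical mean parameters. Yet, as $\delta\downarrow0$, the exponential system is empty more often than the constant one by a factor that tends to infinity.

**Example 2.** Take $N$ identical queues with constant service and switch-over times. Let $\varepsilon=s/c$ be the fraction of a full cycle spent switching. For $N=2$, formula (8) becomes
$$\theta=1+\frac4\pi\arctan\varepsilon ,$$
so every exponent in $(1,2)$ occurs.

For general $N$, the matrix $\Gamma$ is a multiple of the identity. Up to a common factor, $A$ has eigenvalue $1/\varepsilon$ along $\mathbf 1$ and eigenvalue $1$ on its orthogonal complement. The value $\Lambda_+$ is attained at $\mathbf 1$, and $\Lambda_-$ on the axes. Hence
$$1+(N-1)\varepsilon\le\theta\le\frac{\big(1+(N-1)\varepsilon\big)^2}{1+(N-1)\varepsilon^2}.$$
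Both recurrence and transience thus occur for every $N\ge3$. With three queues at critical load, the empty state is recurrent if $\varepsilon\le1/4$ and transient if $\varepsilon>1/2$.

## 7 Conclusion

When all queues of the model saturate together, one exponent governs the stationary empty probability, the return probabilities at critical load, and recurrence. It lies strictly between the values for a work-conserving server and for independent queues. Two questions remain open for $N\ge3$. We have bounds but no closed form for $\theta$, and we have not treated systems in which some queues saturate while others stay stable.
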